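# Nearest neighbor confidence intervals for extreme conditional quantiles with an estimated distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes (2020) proved that two order statistics of the $k$ nearest neighbors form an asymptotic confidence interval for a conditional quantile whose level $\alpha$ may be extreme. His theorem requires the distance to be fixed in advance. We first sharpen it: when $k\alpha(1-\alpha)\to\infty$, we give a necessary and sufficient condition for exact asymptotic coverage, and an error bound with no logarithm and a squared bias term. We then extend it to a distance estimated on half of the sample. We assume that the conditional tail is close to a Lipschitz function of an unknown $s$-sparse linear index in $\mathbb R^p$, that bounds on the sparsity, the Lipschitz constant and the approximation error are known, and that planar projections of the covariate have suitably bounded densities. The index need not be identifiable. Estimating the distance adds one explicit term to the bias, governed by $s\ln(np)$ and by the slope of the link. For an exact tail index model with $s\ge2$, $p\ge s^2(np)^\varepsilon$, relative slope at most $1/200$ and nominal probability above $1/2$, we show that no uniformly valid interval can have worst-case width of smaller order than this term.

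**Keywords:** Extreme conditional quantiles, confidence interval, nearest neighbors, dimension reduction.

## 1 Introduction

The risk that a response $Y\in\mathbb R$ is very large often depends on many covariates $X\in\mathbb R^p$. Let $S(y\mid x)=\mathbb P(Y>y\mid X=x)$ and $Q(\alpha\mid x)=\inf\{y;\ S(y\mid x)\le\alpha\}$. Given a point $x_0$ and a probability $\gamma\in(0,1)$, we seek a short random interval $I_n$ such that
$$\mathbb P[I_n\ni Q(\alpha\mid x_0)]\to\gamma,$$
where $\alpha=\alpha_n$ may tend to $0$.

A first group of methods uses the observations closest to $x_0$. For fixed $\alpha$, Fan and Liu [8] evaluate a local quantile estimator at two shifted levels. Goldman and Kaplan [11] interpolate local order statistics and obtain high-order accuracy for smooth densities. Bugni, Canay and Kim [3] bound the loss of coverage due to Euclidean neighbors by $O(k^{1/2}(k/n)^{1/p})$, under differentiability in quadratic mean.

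Extreme levels are covered by Gardes [10, Theorem 1]. For a fixed pseudo-distance $d$ and neighbors lying within distance $h_n$ of $x_0$, his coverage error is $O(\delta_n)+O(\eta_n)$, where
$$\delta_n^2=\frac{\ln^2k}{k\alpha(1-\alpha)},\qquad \eta_n^2=\frac{k\alpha}{1-\alpha}\sup_{d(x,x_0)\le h_n}\Big(\frac{S[Q(\alpha\mid x_0)\mid x]}{\alpha}-1\Big)^2. \tag{1}$$
With the Euclidean distance, the condition $\eta_n\to0$ leaves very few neighbors when $p$ is large. Gardes therefore estimates a distance under the tail conditional independence model of [9]. The coverage of the resulting interval is studied in [10] only by simulation.

A second group of methods exploits an index structure. Xu, Wang and Li [15] estimate extreme quantiles starting from a root-$n$ consistent estimator of the index. Chen and Zhou [5] treat high dimensions through generalized linear models. In mean regression, Lepski and Serdyukova [13] show that an unknown index costs a logarithmic factor in pointwise estimation, and they attain this rate for $p=2$; see also [14]. We know of no coverage theorem for the interval of [10] with an estimated distance, an extreme level and a growing dimension.

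Our first contribution concerns a given distance. We express the coverage probability through an averaged bias, up to an error of order $\{k\alpha(1-\alpha)\}^{-1/2}$. Under the assumptions of [10], the error becomes $O(\delta_n/\ln k)+O(\eta_n^2)$.

Our second and main contribution is an estimated distance for which the interval keeps exact asymptotic coverage. We work under the tail index and design conditions of Section 3.1, and for this summary we take the index model to be exact. Let $L$ be the known Lipschitz bound, let $\lambda L\ge0$ be an unknown lower bound on the slope of the link near $x_0$, and put $N=n\alpha/L$. The true distance allows $1\ll k\alpha\ll N^{2/3}$. The estimated distance gives the same asymptotic coverage and first-order width, provided that in addition
$$k\alpha\ll\max\Big\{\Big(\frac{N}{s\ln(np)}\Big)^{2/3},\ \frac{\lambda^2N}{s\ln(np)}\Big\}$$
and that the sample size condition (4) holds. In particular, estimating the distance costs nothing to first order when $s\ln(np)=O(\lambda^2N^{1/3})$. In the sparse regime of Theorem 3, the order of the displayed threshold cannot be improved by any method.

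Section 2 treats a given distance and Section 3 an estimated one. Section 4 discusses limitations. The proofs are in Section 5.

## 2 Confidence interval construction

### 2.1 Definition

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Throughout, $(X,Y)$ has a Lebesgue density, $x_0$ belongs to the support $\mathcal X$ of $X$, and every $S(\cdot\mid x)$ is continuous. The distribution and all parameters may depend on $n$, except $\gamma$ and the constant $c_0$ of Section 3. We write $q=Q(\alpha\mid x_0)$, $\Phi$ for the standard normal distribution function, and $z=\Phi^{-1}((1+\gamma)/2)$.

Given a pseudo-distance $d$ and $k\le n$, select the $k$ observations with the smallest $d(X_i,x_0)$, breaking ties at random. Let $Y_{(1)}\le\dots\le Y_{(k)}$ be their responses, with $Y_{(0)}=-\infty$ and $Y_{(k+1)}=+\infty$. Define the integers
$$j_+=\min\Big\{j;\ \mathbb P[\mathrm{Bin}(k,\alpha)>j]\le\tfrac{1-\gamma}2\Big\},\qquad j_-=\max\Big\{j;\ \mathbb P[\mathrm{Bin}(k,\alpha)\le j]\le\tfrac{1-\gamma}2\Big\}.$$
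By the identity between Beta and binomial tails, the interval of [10] is
$$\mathrm{CI}(k,d)=[Y_{(k-j_+)},\,Y_{(k-j_-)}].$$

We measure the width of an interval $I$ by
$$\mathcal W(I)=\mathbb P(Y\in I\mid X=x_0)/\alpha .$$
This quantity is invariant under increasing transformations of $Y$. For a Pareto tail and a short interval around $q$, it is proportional, to first order, to the length of $I$ divided by $q$.

### 2.2 Coverage for a given distance

Let $F$ be the distribution function of $D=d(X,x_0)$. Put $U=F(D-)+V\{F(D)-F(D-)\}$, where $V$ is an independent standard uniform variable. Then $U$ is uniform, and the neighbors are the observations with the $k$ smallest $U_i$. Let $T$ be the $(k+1)$-th smallest $U_i$, with $T=1$ if $k=n$. Set
$$\pi_t(y)=\mathbb P(Y>y\mid U<t),\qquad \sigma^2=k\alpha(1-\alpha),\qquad B=k\{\pi_T(q)-\alpha\}/\sigma .$$

**Theorem 1.** *Let $\Gamma(t)=\Phi(z-t)-\Phi(-z-t)$. There are constants $c,C>0$, depending only on $\gamma$, such that for all $d$, $k\le n$ and $\alpha\in(0,1)$,*
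$$\big|\mathbb P[\mathrm{CI}(k,d)\ni q]-\mathbb E\,\Gamma(B)\big|\le C/\sigma$$
*and*
$$c\,\mathbb E\min(B^2,1)\le\gamma-\mathbb E\,\Gamma(B)\le\mathbb E\min(B^2,1).$$
*In particular, if $\sigma\to\infty$, the coverage probability tends to $\gamma$ if and only if $B\to0$ in probability.*

When the $(k+1)$-th neighbor lies within distance $h_n$ of $x_0$, we have $|B|\le\eta_n$. Theorem 1 of [10] asks that the $k$-th neighbor lie within $h_n$ with probability one, which forces $D\le h_n$ almost surely. Under its assumptions, the coverage error is therefore $O(\sigma^{-1})+O(\eta_n^2)$, and both terms of (1) are improved. For fixed $\alpha$ and smooth densities, the quadratic effect of bias on two-sided intervals already appears in [11].

## 3 Selection of the nearest neighbors with an estimated distance

From now on $\alpha\le1/2$ and $p\ge2$. The left tail is handled by changing the sign of $Y$.

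### 3.1 Dimension reduction model

Let $\Theta_s$ be the set of unit vectors of $\mathbb R^p$ with at most $s$ nonzero coordinates. The choice $s=p$ is allowed. Fix $L\ge1$ and $\Delta\ge0$. For $b\in\Theta_s$, let $\mathcal F_b$ be the set of functions $f:\mathcal X\to[0,1]$ for which there is an $L$-Lipschitz function $\phi:\mathbb R\to\mathbb R$, called a *link* of $f$, such that
$$\big|\ln(\alpha+f(x))-\phi(b^\top(x-x_0))\big|\le\Delta\quad\text{for all }x\in\mathcal X .$$

**(H1)** There is $b_0\in\Theta_s$ such that $S(y\mid\cdot)\in\mathcal F_{b_0}$, with link $\phi_y$, for every $y\ge y_1:=Q(3\alpha/2\mid x_0)$.

**(H2)** For some $c_0\in(0,1)$ and every plane spanned by two elements of $\Theta_s$, the orthogonal projection of $X-x_0$ on this plane has a density lying between $c_0\mathbb I\{\|t\|\le1\}$ and $c_0^{-1}e^{-c_0\|t\|}$.

**(H3)** For some $\lambda\in[0,1]$, $|\phi_q(t)-\phi_q(t')|\ge\lambda L|t-t'|$ for all $t,t'\in[-1/L,1/L]$.

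Condition (H1) is a quantitative form of tail conditional independence [9, 10] with a linear index, and $\Delta$ bounds the error of that approximation. It places no index structure on the distribution below $y_1$.

Condition (H2) requires neither smoothness nor symmetry of the design. It holds for $X\sim\mathcal N(x_0,I_p)$ with $c_0=1/11$. It also holds, with $c_0$ depending only on $s$, for the uniform design on $[-5,5]^p$ and the point $x_0=(1,\dots,1)^\top$ used in [10].

Condition (H3) always holds with $\lambda=0$. The procedure below uses $s$, $L$ and $\Delta$, but not $c_0$ or $\lambda$. We put
$$\Lambda=70\,s\ln(np),\qquad N=\frac{n\alpha}{L},\qquad \nu=\Big(\frac\Lambda N\Big)^{1/3},\qquad \rho=\min\Big\{\nu,\ \frac{\nu^{3/2}+\Delta}{\lambda}\Big\},$$
with $\rho=\nu$ if $\lambda=0$.

### 3.2 Estimation of the distance and main result

Suppose that $2n$ observations are available. The half $\mathcal D'=\{(X_i',Y_i')\}_{i\le n}$ is used to estimate the distance, and the other half to form the interval. We keep the directions that explain the exceedance counts on a family of subsamples, in the spirit of the confidence regions of Davies, Kovac and Meise [7]. The subsamples are built by caliper matching [6].

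A *box* is an intersection of four half-spaces, open or closed and not necessarily distinct, with normals in $\Theta_{2s}$. Take two boxes $A,A'$, a direction $b\in\Theta_s$ and a caliper $\tau>0$. Form the bipartite graph between $\{i;\ X_i'\in A\}$ and $\{j;\ X'_j\in A'\}$ in which $i$ and $j$ are joined when $|b^\top(X'_i-X'_j)|\le\tau$. Let $M$ and $M'$ be the two sides of its lexicographically first maximum matching.

Denote by $\mathcal M$ the family of all nonempty sets $M,M'$ obtained in this way. It depends only on the covariates. Taking $A=A'$ shows that it contains every nonempty set $\{i;\ X_i'\in A\}$.

Let $Z_M(y)=\sum_{i\in M}\mathbb I\{Y'_i>y\}$. A function $f$ *fits at $y$* if
$$\Big|Z_M(y)^{1/2}-\Big(\sum_{i\in M}f(X'_i)\Big)^{1/2}\Big|\le\Lambda^{1/2}\quad\text{for all }M\in\mathcal M. \tag{2}$$
A direction $b\in\Theta_s$ is *admissible* if there is a threshold $t$ such that

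- some $f\in\mathcal F_b$ with $f(x_0)=3\alpha/2$ fits at $t$;
- for every $y>t$, some $f\in\mathcal F_b$ fits at $y$.

Only the values of $f$ at $n+1$ points matter, so this is a finite-dimensional feasibility problem.

Let $\widehat b$ be an admissible direction, chosen measurably. Let $\widehat\theta$ be the supremum, over admissible $b$, of the sine of the angle between $b$ and $\widehat b$. If no direction is admissible, take any $\widehat b\in\Theta_s$ and $\widehat\theta=1$. Define
$$\widehat h=\min(\widehat\theta,\nu/L),\qquad \widehat g(x)=\max\{|\widehat b^\top(x-x_0)|,\widehat h\},\qquad \widehat d(x,x')=|\widehat g(x)-\widehat g(x')|. \tag{3}$$
Observations are thus ranked by the estimated index, and those within the resolution $\widehat h$ of $x_0$ are treated as tied.

**Theorem 2.** *There are constants $c,C>0$, depending only on $\gamma$ and $c_0$, with the following property. Assume (H1)–(H3) and*
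$$(1+\alpha L)\nu+\Delta\le c. \tag{4}$$

*i) On an event determined by $\mathcal D'$ and of probability at least $1-2/n$, we have $L\widehat h\le C\rho$ and, for all $k\le n$,*
$$\big|\mathbb P[\mathrm{CI}(k,\widehat d)\ni q\mid\mathcal D']-\gamma\big|\le \frac{C}{\sqrt{k\alpha}}+Ck\alpha\Big(\frac{Lk}{n}+\Delta+L\widehat h\Big)^2. \tag{5}$$
*Consequently, for deterministic $k$,*
$$\big|\mathbb P[\mathrm{CI}(k,\widehat d)\ni q]-\gamma\big|\le \frac{C}{\sqrt{k\alpha}}+Ck\alpha\Big(\frac{Lk}{n}+\Delta+\rho\Big)^2. \tag{6}$$

*ii) Let $k$ be deterministic or a function of $\mathcal D'$. If the right-hand side of (5) tends to $0$ in probability, then*
$$\mathcal W(\mathrm{CI}(k,\widehat d))=2z\Big(\frac{1-\alpha}{k\alpha}\Big)^{1/2}(1+o_{\mathbb P}(1)).$$

*iii) Suppose also that $\rho\le c\nu$, that $\phi_q$ is twice differentiable with $|\phi_q''|\le L^2$, and that the densities of $b^\top X$, $b\in\Theta_s$, are $c_0^{-1}$-Lipschitz. Then $Lk/n$ can be replaced by $(Lk/n)^2$ in (5) and (6).*

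For the true distance $|b_0^\top(x-x')|$ and a radius of order $k/n\le1/L$, condition (H1) gives $\eta_n^2=O(k\alpha(Lk/n+\Delta)^2)$. The only new term in (6) is therefore $\rho$. It is at most $\nu$ even when the link is flat and $b_0$ cannot be estimated. The width in ii) is the first-order width obtained from $k$ independent draws of $Y$ given $X=x_0$.

Apart from its constant, the bound (5) is observable. This gives a rule for choosing $k$.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\kappa_n\to0$ with $(\nu+\Delta)^2=o(\kappa_n)$, and put*
$$\widehat k=\big\lfloor\kappa_n\alpha^{-1}(L\widehat h+\Delta+N^{-1/3})^{-2}\big\rfloor .$$
*The coverage probability of $\mathrm{CI}(\widehat k,\widehat d)$ tends to $\gamma$, uniformly over the distributions satisfying (H1) and (H2). Under (H3), its width is $O_{\mathbb P}(\kappa_n^{-1/2}(\rho+\Delta+N^{-1/3}))$.*

### 3.3 Optimality

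In the sparse regime the term $\rho$ is unavoidable, even if $\lambda$ and the design are known.

**Theorem 3.** *Let $\gamma>1/2$, $\Delta=0$, $0\le\lambda\le1/200$, $\nu\le1$, $s\ge2$ and $p\ge s^2(np)^\varepsilon$ for a fixed $\varepsilon>0$. Let $\mathcal P_n$ be the set of distributions with $X\sim\mathcal N(x_0,I_p)$ that satisfy (H1) and (H3). There are $c>0$, depending only on $\varepsilon$, and $P_{0}\in\mathcal P_n$ with the following property. Any intervals $I_n$ built from $2n$ observations and such that*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n}P[I_n\ni q]\ge\gamma$$
*satisfy $\liminf_{n\to\infty}P_{0}[\mathcal W(I_n)\ge c\rho]\ge2\gamma-1$.*

Consider this setting, with (4) and $1\ll k\alpha\ll N^{2/3}$.

- If $k\alpha\rho^2\to0$, the interval $\mathrm{CI}(k,\widehat d)$ has exact asymptotic coverage and width of order $(k\alpha)^{-1/2}$.
- If $k\alpha\rho^2\to\infty$, no uniformly valid interval has this width throughout $\mathcal P_n$.

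The whole range $k\alpha\ll N^{2/3}$ thus remains available if and only if $\rho=O(N^{-1/3})$, that is, if and only if
$$s\ln(np)=O(\lambda^2N^{1/3}).$$

### 3.4 Illustration on two models

Let $\xi>0$ be a fixed continuously differentiable function with $\xi'/\xi$ bounded, such as $\xi(t)=5t^2/36+1/4$ in [10]. Let $t_0=b_0^\top x_0$ be fixed, $\alpha\to0$ and $\ell=\ln(1/\alpha)$. In both examples we take $\phi_y=\ln(\alpha+e^{-H})$.

*Weibull-type tails.* Let $S(y\mid x)=\exp(-y^{1/\xi(b_0^\top x)})$, as in Model 2 of [10]. Here $H=y^{1/\xi}$ and
$$\phi_y'=\frac{\xi'}{\xi}\,\frac{H\ln H}{1+\alpha e^H}.$$
Hence (H1) holds with $L=C\ell\ln\ell$ and $\Delta=0$.

*Heavy tails.* Let $S(y\mid x)=y^{-1/\xi(b_0^\top x)}(1+O(y^{-\beta}))$ uniformly in $x$, with $\beta>0$. Here $H=(\ln y)/\xi$ and $\phi'_y=(\xi'/\xi)H/(1+\alpha e^H)$. Hence (H1) holds with $L=C\ell$ and $\Delta=O(\alpha^{\beta\xi(t_0)})$.

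Enlarge $C$ so that the links are $L/4$-Lipschitz. For $y=q$, $e^{-H}$ is then of exact order $\alpha$ on the window of (H3). If $\xi'(t_0)\neq0$, (H3) therefore holds with $\lambda$ bounded away from $0$.

For example, take the first model with (H2), fixed $p$ and $\alpha=n^{-a}$, $0<a<1$. Up to logarithms, Theorem 2 gives width $(n\alpha)^{-1/3}$. With a Euclidean radius of order $(k/n)^{1/p}$ and $\xi'(t_0)\ne0$, the condition $\eta_n\to0$ only allows $(n\alpha)^{-1/(p+2)}$.

## 4 Concluding remarks

The results concern the distance (3), not the Gini-type estimator of [10]. The constant in $\Lambda$ is conservative, and we do not provide an efficient algorithm for the search over directions. The bounds $s$, $L$ and $\Delta$ must be supplied by the user. Theorem 2 covers dense indices, but Theorem 3 does not, so the optimal dependence on $\lambda$ for dense indices is not settled here.

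## 5 Proofs

We take $x_0=0$. The constants $c$, $C$ and those in $O(\cdot)$ may change from line to line. They depend only on $\gamma$ and $c_0$. The constant in (4) is taken small enough for each step below; in particular $n\ge5$. We put $h=\nu/L$ and record that
$$\frac{\Lambda}{\alpha nh}=\nu^2,\qquad \frac{\Lambda}{nh^2}=\alpha L\nu. \tag{7}$$

### 5.1 Preliminary results

**Lemma 1.** *For $n\ge5$, there is an event $E$, determined by $\mathcal D'$ and of probability at least $1-2/n$, on which:*

*a) for every box $A$ and every $y\in[-\infty,\infty)$,*
$$\big|\mathrm{card}\{i;\ X_i'\in A,\ Y'_i>y\}^{1/2}-\{n\mathbb P(X\in A,\ Y>y)\}^{1/2}\big|\le2\Lambda^{1/2};$$

*b) $S(y\mid\cdot)$ fits at $y$, for every $y\in\mathbb R$.*

**Proof.** A family of $m$ linear forms on $\mathbb R^r$ has at most $\sum_{j\le r}2^j\binom mj\le(2m+1)^r$ sign vectors. Choosing the support of the normal first, we see that half-spaces with normal in $\Theta_{2s}$ have at most $p^{2s}(4n+1)^{2s+1}\le(np)^{6s}$ traces on $2n$ points. Boxes therefore have at most $(np)^{24s}$ traces.

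Likewise, the forms $(b,\tau)\mapsto b^\top(X_i'-X'_j)-\tau$ produce at most $p^s(2n^2+1)^{s+1}\le(np)^{6s}$ adjacency relations. Hence $\mathrm{card}\,\mathcal M\le2(np)^{54s}$.

For a), we use the Vapnik–Chervonenkis relative deviation inequalities [2, Theorem 5.1]. For a class of sets with at most $\mathbb S$ traces on $2n$ points, they state that each of
$$\sup\frac{P-P_n}{\sqrt P}\qquad\text{and}\qquad\sup\frac{P_n-P}{\sqrt{P_n}}$$
exceeds $t$ with probability at most $4\mathbb Se^{-nt^2/4}$, where $P_n$ is the empirical measure. Apply them to the sets $A\times(y,\infty)$ with $nt^2=4\Lambda$. Then a) fails with probability at most $8(2n+1)(np)^{24s}e^{-\Lambda}\le1/n$.

For b), condition on the covariates. If $Z$ is a sum of independent Bernoulli variables with mean $\mu$, the Chernoff bounds and the inequality $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give
$$\mathbb P(|\sqrt Z-\sqrt\mu|>t)\le2e^{-t^2}.$$
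For each $M\in\mathcal M$, apply this at thresholds where the continuous function $y\mapsto\sum_{i\in M}S(y\mid X'_i)$ equals $1,\dots,|M|-1$. By monotonicity, a deviation of at most $t$ at these thresholds implies a deviation of at most $t+1$ at every $y$.

Take $t^2=57s\ln(np)$. Then $(t+1)^2\le\Lambda$, and the failure probability is at most $4n(np)^{-3s}\le1/n$. ∎

On $E$, part a) with $y=-\infty$ shows that
$$\text{a box }A\text{ with }n\mathbb P(X\in A)\ge16\Lambda\text{ contains at least }n\mathbb P(X\in A)/4\text{ of the }X_i'. \tag{8}$$

The next lemma is the main step. It compares two functions that fit the same counts along different directions.

**Lemma 2.** *Assume (H2) and (4), and work on $E$. Let $a,b\in\Theta_s$, and let $\theta$ be the sine of their angle. Suppose that $f\in\mathcal F_a$ and $g\in\mathcal F_b$ fit at the same $y$.*

*i) We have $|\ln(\alpha+f(0))-\ln(\alpha+g(0))|\le C(\nu+\Delta)$.*

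*ii) If a link of $f$ satisfies the inequality in (H3) and $\nu^{3/2}+\Delta\le\lambda\nu$, then $L\theta\le C(\nu^{3/2}+\Delta)/\lambda$.*

**Proof.** Since $\mathcal F_{-b}=\mathcal F_b$, we may assume $a^\top b\ge0$. Let $\phi$ and $\psi$ be links of $f$ and $g$. Put $u=a^\top x$ and $v=b^\top x$. In a plane containing $a$ and $b$ and spanned by two elements of $\Theta_s$, choose orthonormal coordinates $(v,w)$ such that
$$u=\sqrt{1-\theta^2}\,v+\theta w. \tag{9}$$
The direction of $w$ belongs to $\Theta_{2s}$. Restricting two of $u,v,w$ to intervals therefore defines a box.

Write $\langle\cdot\rangle_M$ for an average over the $X'_i$, $i\in M$. The function $t\mapsto\ln(\alpha+t^2)$ is $\alpha^{-1/2}$-Lipschitz. By (2), for all $M\in\mathcal M$,
$$\big|\ln\langle e^{\phi(u)}\rangle_M-\ln\langle e^{\psi(v)}\rangle_M\big|\le2\Big(\frac{\Lambda}{\alpha|M|}\Big)^{1/2}+2\Delta. \tag{10}$$
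If $M$ and $M'$ are matched along $b$ with caliper $\tau$, then $\psi(v)$ changes by at most $L\tau$ within each pair. Applying (10) to both sets gives
$$\big|\ln\langle e^{\phi(u)}\rangle_M-\ln\langle e^{\phi(u)}\rangle_{M'}\big|\le4\Big(\frac{\Lambda}{\alpha|M|}\Big)^{1/2}+4\Delta+L\tau. \tag{11}$$

*Step 1: if $\theta\ge8h$, the oscillation of $\phi$ on $K=[-\theta/4,\theta/4]$ is at most $C(\nu+\Delta)$.*

On $\{u\in K,\ v\in K\}$ we have $|v|\le1/4$ and $|w|\le1/2$, so the lower bound in (H2) applies. Let $I,I'\subset K$ be intervals of length $h$. Partition $K$ into intervals $J$ with lengths in $[h/2,h]$.

The box $\{u\in I,\ v\in J\}$ has probability at least $c_0h|J|/\theta\ge c_0h^2/2$. By (4), (7) and (8), it contains at least $c_0nh|J|/(4\theta)$ points. The same holds with $I'$ in place of $I$.

Pair these points within each $J$. This shows that a maximum matching between $\{u\in I,v\in K\}$ and $\{u\in I',v\in K\}$, along $b$ with caliper $h$, has at least $c_0nh/8$ pairs. By (7), the right-hand side of (11) is then at most $C(\nu+\Delta)$. Since $\phi$ varies by at most $\nu$ on each of $I$ and $I'$, and these intervals are arbitrary, the claim follows.

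*Step 2: proof of i).*

Consider the box $A=\{|v|\le h,\ |w|\le1/8\}$. If $\theta\ge8h$, then $u\in K$ on $A$. Otherwise $|u|\le2h$ on $A$. In both cases, on $A$,
$$|\phi(u)-\phi(0)|\le C(\nu+\Delta),\qquad|\psi(v)-\psi(0)|\le\nu .$$
By (H2), (7) and (8), $A$ contains at least $c_0nh/8$ points. Inequality (10) gives $|\phi(0)-\psi(0)|\le C(\nu+\Delta)$, which proves i).

*Step 3: proof of ii).*

The assumption gives $\nu+\Delta\le\lambda\nu^{1/2}$. If $\theta\ge1/L$, then $\theta\ge8h$ and the oscillation of $\phi$ on $K$ is at least $\lambda/2$. This contradicts Step 1 when $\nu$ is small. Hence $\theta<1/L$.

Put $\tau=\nu^{3/2}/L$. We may assume $\theta\ge4\tau$, since otherwise ii) already holds. Let
$$A_\pm=\{|v|\le1/(2L),\ \pm w\in[1/4,1/2]\}.$$
These boxes project into the unit disc, and $|u|\le1/L$ on both.

Partition the range of $v$ into intervals with lengths in $[\tau/2,\tau]$. Since $n\tau=\Lambda/(\alpha\nu^{3/2})$, (8) applies to each resulting cell of $A_\pm$. As in Step 1, a maximum matching between $A_+$ and $A_-$, along $b$ with caliper $\tau$, has at least $c_0n/(16L)$ pairs. The right-hand side of (11) is thus at most $C(\nu^{3/2}+\Delta)$.

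In each pair, (9) shows that the value of $u$ in $A_+$ exceeds the one in $A_-$ by at least $\theta/2-\tau\ge\theta/4$. On $[-1/L,1/L]$ the link $\phi$ is continuous and injective, hence monotone. The left-hand side of (11) is therefore at least $\lambda L\theta/4$. This proves ii). ∎

Let $y_2=Q(5\alpha/4\mid0)$, so that $y_1<y_2<q$. For $(X,Y)$ independent of $\mathcal D'$, put
$$\bar S_r(y)=\mathbb P\big(Y>y\ \big|\ |\widehat b^\top X|\le r,\ \mathcal D'\big).$$

**Lemma 3.** *Assume (H1)–(H3) and (4). On $E$, we have $L\widehat h\le C\rho$. Moreover, for all positive $r\in[\widehat h,1/L]$,*
$$\sup_{y\ge y_2}|\bar S_r(y)-S(y\mid0)|\le C\alpha(Lr+\Delta). \tag{12}$$
*Under the assumptions of Theorem 2 iii), we also have $|\bar S_r(q)-\alpha|\le C\alpha(L^2r^2+\Delta+L\widehat h)$.*

**Proof.** By Lemma 1 b), $b_0$ is admissible with threshold $y_1$. Let $b$ be any admissible direction, with threshold $t$. If $t\ge y_1$, Lemma 2 i) applied with $f=S(t\mid\cdot)$ gives
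$$|\ln(\alpha+S(t\mid0))-\ln(5\alpha/2)|\le C(\nu+\Delta),$$
so that $S(t\mid0)>5\alpha/4$. Thus $t<y_2$ in all cases. Consequently, at every $y\ge y_2$, both $S(y\mid\cdot)\in\mathcal F_{b_0}$ and some $g\in\mathcal F_b$ fit.

If $\rho=\nu$, then $L\widehat h\le\rho$ by definition. Otherwise, Lemma 2 ii) at $y=q$ shows that every admissible direction makes with $b_0$ an angle whose sine is at most $C\rho/L$. Hence $L\widehat\theta\le2C\rho$. This proves the first claim.

To prove (12), fix $y\ge y_2$ and use the coordinates (9) with $a=b_0$ and $b=\pm\widehat b$.

*Case $\widehat h=h$.* Let $A=\{|v|\le r\}$, $M=\{i;\ X'_i\in A\}$ and $m=n\mathbb P(X\in A)$, with $\widehat b$ held fixed. By (H2), $m\ge c_0nr\ge c_0nh$. Hence $\Lambda/m\le C\alpha\nu^2$ by (7).

Let $g\in\mathcal F_{\widehat b}$ fit at $y$. The definition of $\mathcal F_{\widehat b}$, Lemma 2 i) and $\nu\le Lr\le1$ give
$$\langle g\rangle_M=S(y\mid0)+O(\alpha(Lr+\Delta))=O(\alpha).$$
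Lemma 1 a) and (2) give
$$(|M|/m)^{1/2}=1+O(\nu),\qquad \big|\{m\bar S_r(y)\}^{1/2}-\{|M|\langle g\rangle_M\}^{1/2}\big|\le3\Lambda^{1/2}.$$
Dividing by $m^{1/2}$ and squaring yields $\bar S_r(y)=\langle g\rangle_M+O(\alpha\nu)$, which proves (12).

*Case $\widehat h<h$.* Now $\theta\le\widehat\theta=\widehat h$, because $b_0$ is admissible. On $\{|v|\le r\}$ we have $|u-v|\le\widehat h(1+|w|)$ and $e^{\phi_y(v)}\le C\alpha$. Since $L\widehat h\le\nu\le c_0/2$,
$$|\alpha+S(y\mid x)-e^{\phi_y(v)}|\le C\alpha(\Delta+L\widehat h)(1+|w|)e^{c_0|w|/2}.$$
By (H2), the density of $w$ given $|v|\le r$ is at most $Ce^{-c_0|w|}$. Therefore
$$\alpha+\bar S_r(y)=\mathbb E\big[e^{\phi_y(v)}\ \big|\ |v|\le r\big]+O(\alpha(\Delta+L\widehat h)). \tag{13}$$
As $e^{\phi_y(v)}=\alpha+S(y\mid0)+O(\alpha(Lr+\Delta))$ and $\widehat h\le r$, we obtain (12).

Under the assumptions of Theorem 2 iii), $L\widehat h\le C\rho<\nu$, so (13) holds. For $|v|\le r$,
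$$e^{\phi_q(v)}=e^{\phi_q(0)}\{1+\phi_q'(0)v+O(L^2r^2)\}.$$
The Lipschitz condition on the density gives $\mathbb E[v\mid|v|\le r]=O(r^2)$. The last claim follows. ∎

### 5.2 Proofs of main results

**Proof of Theorem 1.** Given $T=t$, the $k$ selected observations are independent, with the law of $(X,Y)$ given $U<t$ (Kaufmann and Reiss [12]). Given $T$, the number $Z$ of selected responses above $q$ is thus binomial, with mean $k\pi_T(q)=k\alpha+\sigma B$. Its variance $\sigma_T^2$ satisfies
$$|\sigma_T^2-\sigma^2|\le\sigma|B|.$$
Almost surely, the interval contains $q$ if and only if $j_-<Z\le j_+$.

For the first inequality we may assume that $\sigma$ exceeds a large constant. The Berry–Esseen theorem for $\mathrm{Bin}(k,\alpha)$ then gives
$$j_\pm=k\alpha\pm z\sigma+O(1). \tag{14}$$

Suppose that $|B|\le\sigma/2$. Then $\sigma_T^2/\sigma^2\in[1/2,3/2]$ and $|\sigma/\sigma_T-1|\le C|B|/\sigma$. With $x=\pm z-B$, the Berry–Esseen theorem gives
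$$\mathbb P(Z\le j_\pm\mid T)=\Phi(x\sigma/\sigma_T)+O(1/\sigma).$$
By the mean value theorem and $|B|\le|x|+z$,
$$|\Phi(x\sigma/\sigma_T)-\Phi(x)|\le C|x|e^{-x^2/3}|B|/\sigma\le C/\sigma .$$
The conditional coverage is therefore $\Gamma(B)+O(1/\sigma)$.

Suppose that $|B|>\sigma/2$. By (14), the mean of $Z$ is at distance at least $\sigma|B|/2$ from $[j_-,j_+]$. Chebyshev's inequality bounds the conditional coverage by
$$\frac{4(\sigma^2+\sigma|B|)}{\sigma^2B^2}\le\frac{24}{\sigma^2}.$$
Also $\Gamma(B)\le C/\sigma$. Taking expectations proves the first inequality.

Finally, $\Gamma$ is even and strictly decreasing on $[0,\infty)$, with $\Gamma(0)=\gamma$, $\Gamma''(0)<0$ and $|\Gamma''|\le1/2$. Hence $c\min(t^2,1)\le\gamma-\Gamma(t)\le\min(t^2,1)$, and the remaining statements follow. ∎

**Proof of Theorem 2.** Condition on $\mathcal D'$ and work on $E$. The bound on $\widehat h$ is in Lemma 3. We may assume $k\alpha\ge1$.

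Let $r(t)$ be the smallest $r\in[0,\infty]$ such that $\mathbb P(|\widehat b^\top X|\le r)\ge t$. By (H2), $r(t)\le t/c_0$ for $t\le c_0$. Under $\widehat d$, all points with $|\widehat b^\top x|\le\widehat h$ are tied, and ties are broken independently of the data. Hence
$$\pi_t=\bar S_{\max(\widehat h,\,r(t))}.$$
On $\{T\le c_0/L\}$, Lemma 3 yields
$$\sup_{y\ge y_2}|\pi_T(y)-S(y\mid0)|\le C\alpha(LT+\Delta+L\widehat h). \tag{15}$$
It follows that
$$\min(B^2,1)\le Ck\alpha(LT+\Delta+L\widehat h)^2.$$
This inequality also holds when $LT>c_0$, because $k\alpha\ge1$. Since $\mathbb ET^2\le6k^2/n^2$ and $\sigma^2\ge k\alpha/2$, Theorem 1 gives (5). Integrating over $\mathcal D'$ gives (6), as $\mathbb P(E^c)\le2/n\le2(k\alpha)^{-1/2}$.

Part iii) follows in the same way from the last claim of Lemma 3 and $\mathbb ET^4\le Ck^4/n^4$.

For ii), write $\mathrm{CI}(k,\widehat d)=[Y^-,Y^+]$. Given $\mathcal D'$ and $T$, the variables $\pi_T(Y^-)$ and $\pi_T(Y^+)$ are the order statistics of ranks $j_++1$ and $j_-+1$ of $k$ independent uniform variables. Each of them, and their difference, has a Beta$(i,k+1-i)$ law, with $i=j_\pm+1$ and $i=j_+-j_-$ respectively. Such a law has mean $i/(k+1)$ and coefficient of variation at most $i^{-1/2}$. By (14),
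$$\pi_T(Y^\pm)=\alpha(1+o_{\mathbb P}(1)),\qquad \pi_T(Y^-)-\pi_T(Y^+)=\frac{2z\sigma}{k}(1+o_{\mathbb P}(1)).$$

Since $T=O_{\mathbb P}(k/n)$, inequality (15) holds with probability tending to one, and its right-hand side is $o_{\mathbb P}(\sigma/k)$. In particular $\pi_T(y_2)/\alpha\to5/4$ in probability, so both endpoints exceed $y_2$ with probability tending to one. We may therefore replace $\pi_T$ by $S(\cdot\mid0)$ in the last difference. Dividing by $\alpha$ proves ii). ∎

**Proof of Corollary 1.** Put $\widehat e=L\widehat h+\Delta+N^{-1/3}$, so that $N^{-1/3}\le\widehat e\le2\nu+\Delta$. Then $\widehat k\alpha\to\infty$ uniformly in the data. For large $n$,
$$L\widehat k/n=\widehat k\alpha/N\le N^{-1/3},$$
and in particular $\widehat k\le n$. The second term in (5) is at most $C\widehat k\alpha\widehat e^{\,2}\le C\kappa_n$. Both claims now follow from Theorem 2 i) and ii). ∎

**Proof of Theorem 3.** We use the second moment method for a mixture of sparse alternatives, as in [1, 4].

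*Construction.* Put $\bar\alpha=3\alpha/2$. Let $\zeta=1$ on $(0,\bar\alpha]$ and $\zeta=-\bar\alpha/(1-\bar\alpha)$ on $(\bar\alpha,1)$. Then $\int\zeta=0$, $|\zeta|\le3$ and $\int\zeta^2\le6\alpha$.

For $b\in\Theta_s$ and a Lipschitz function $\mu$ with $|\mu|\le1/6$ and $\mu(0)\ge0$, define $P_{b,\mu}$ as follows. The covariate $X$ is standard Gaussian, and given $X=x$, the variable $1/Y$ has density $1+\mu(b^\top x)\zeta$ on $(0,1)$. For $y\ge1/\bar\alpha$,
$$S(y\mid x)=\{1+\mu(b^\top x)\}/y.$$
Thus $y_1\ge1/\bar\alpha$ and $q=\{1+\mu(0)\}/\alpha$.

The link $\phi_y=\ln(\alpha+(1+\mu)/y)$ has derivative $\mu'/(\alpha y+1+\mu)$ almost everywhere. The denominator is at least $1$ for $y\ge y_1$, and at most $3$ for $y=q$. Hence $P_{b,\mu}\in\mathcal P_n$ provided that
$$0\le\mu'\le L\ \text{ on }\mathbb R,\qquad \mu'\ge3\lambda L\ \text{ on }[-1/L,1/L]. \tag{16}$$

Let $\theta=c_1\rho/L$, where $c_1\le1/10$ is chosen below, and put $\bar\theta=\sqrt{1-\theta^2}$. With $G$ standard normal, define
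$$\mu_1(t)=10\lambda\max\{-2,\min(Lt,2)\}+\tfrac L2\min(t_+,\theta),\qquad \mu_0(t)=\mathbb E\,\mu_1(\bar\theta t+\theta G).$$
Both functions are bounded by $1/6$ in absolute value and satisfy (16). For $\mu_0$, this uses
$$\mu_0'(t)\ge10\lambda L\bar\theta\,\mathbb P(|G|\le1)\quad\text{for }|t|\le1/L.$$
The first term of $\mu_1$ is odd, so
$$\mu_1(0)=0,\qquad \mu_0(0)=\tfrac12L\theta\,\mathbb E\min(G_+,1)\ge c_1\rho/20. \tag{17}$$
Also $\mathbb E\,\mu_1'(G)^2\le CL(\lambda^2+L\theta)$.

Among the coordinates $2,\dots,p$, choose $s-1$ disjoint groups of size $m=\lfloor(p-1)/(s-1)\rfloor\ge p/(2s)$. Draw one coordinate uniformly and independently from each group. Let $a$ be the unit vector equal to $(s-1)^{-1/2}$ on these coordinates and to $0$ elsewhere. With $e_1$ the first basis vector, put
$$b_a=\bar\theta e_1+\theta a,\qquad P_a=P_{b_a,\mu_1},\qquad P_0=P_{e_1,\mu_0}.$$

*Distance between the experiments.* By construction, $\mathbb E[\mu_1(b_a^\top X)\mid e_1^\top X]=\mu_0(e_1^\top X)$. Therefore
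$$\int\frac{dP_a\,dP_{a'}}{dP_0}-1=\mathbb E\Big[\mathrm{Cov}\big(\mu_1(b_a^\top X),\mu_1(b_{a'}^\top X)\mid e_1^\top X\big)\int_0^1\frac{\zeta^2}{1+\mu_0(e_1^\top X)\zeta}\Big].$$
The inner integral lies between $0$ and $12\alpha$.

If $G,G'$ are jointly Gaussian and standard, with correlation $r\ge0$, then
$$\mathrm{Cov}(F(G),F(G'))\le r\,\mathbb EF'(G)^2$$
for every Lipschitz $F$. Indeed, in terms of the normalized Hermite coefficients $F_j$, this reads $\sum_{j\ge1}r^jF_j^2\le r\sum_{j\ge1}jF_j^2$.

Apply this given $e_1^\top X$, with $G=a^\top X$ and $G'=a'^\top X$. Using $N\rho^2\lambda^2\le\Lambda$ and $N\rho^3\le\Lambda$, we obtain
$$2n\Big(\int\frac{dP_a\,dP_{a'}}{dP_0}-1\Big)\le CN(L\theta)^2(\lambda^2+L\theta)\,a^\top a'\le Cc_1^2\Lambda\,a^\top a'.$$

For independent $a$ and $a'$, the variable $J=(s-1)a^\top a'$ is $\mathrm{Bin}(s-1,1/m)$. Choose $c_1$, depending only on $\varepsilon$, so that the last bound is at most $J(\varepsilon/2)\ln(np)$. The mixture $\bar P=\mathbb E_aP_a^{\otimes2n}$ then satisfies
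$$1+\chi^2(\bar P,P_0^{\otimes2n})\le\mathbb E\,(np)^{\varepsilon J/2}\le\exp\{2s^2(np)^{\varepsilon/2}/p\}\to1.$$
The total variation distance between $\bar P$ and $P_0^{\otimes 2n}$ thus tends to $0$.

*Conclusion.* Under every $P_a$ the quantile equals $1/\alpha$. Hence $I_n$ contains $1/\alpha$ with probability at least $\gamma-o(1)$ under $\bar P$, and therefore also under $P_0$. Under $P_0$, it contains the true quantile $\{1+\mu_0(0)\}/\alpha$ with probability at least $\gamma-o(1)$.

Both events occur with $P_0$-probability at least $2\gamma-1-o(1)$. On their intersection, (17) gives $\mathcal W(I_n)\ge\mu_0(0)\ge c_1\rho/20$. ∎
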